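# Testing model–equivalence against all rank tests: the sample sizes needed to validate symmetry, homogeneity and independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence test of symmetry, homogeneity or independence requires a distance and a threshold, and both are hard to interpret. We index the hypothesis by a sample size $m$ instead: the test is to establish that no rank test based on $m$ observations can tell the true law from the model. For real variables, the number of observations needed is of exact order $m^{5/4}$ for symmetry and homogeneity, and of order $m^{3/2}$, up to one logarithm, for independence. The tests keep their level in finite samples for all laws with continuous marginals. They rest on a distribution-free upper confidence bound for the mean of an arbitrary bounded nonnegative statistic. An extension to random vectors is given.

## 1. Introduction

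A model that is only approximately true is rejected once the sample is large enough [1]. The usual remedy is to surround it by a neighborhood [2] and, if the aim is to validate the model, to make this neighborhood the alternative [3–5]. Chen, Meintanis and Zhu [6] did this for symmetry, homogeneity and independence. They test $d_w\ge\Delta$ against $d_w<\Delta$, where $d_w$ is an $L_2$ distance between characteristic functions (CFs) with weight $w$. Liu and Gandy [7] have since given bootstrap kernel tests that are better calibrated for small thresholds.

As the discussion in [6] makes clear, the difficulty lies in choosing $w$ and $\Delta$. In an equivalence test they determine the conclusion itself, and it is hard to say what a statement such as $d_w<0.0009$ guarantees.

Following Davies [8], Lindsay and Liu [9] proposed to measure the adequacy of a model by the sample size at which a given test begins to reject it; see also [10]. This scale is easy to read, but they point out that it depends strongly on the test. We remove this dependence by asking for a test which establishes the following statement.

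> *No rank test based on $m$ observations has appreciable power against the true law.*

Apart from $m$, one only has to say what power counts as appreciable. Some restriction on the tests is unavoidable, since against all tests no amount of data suffices (Remark 2).

In Section 2 we define a CF distance $\Delta_m(P)$ between the law of the rank vector of $m$ observations and its law under the model. It bounds the power of every rank test. We test

$$
\mathcal H_0:\ \Delta_m(P)\ge\Delta\qquad\text{against}\qquad \mathcal H_1:\ \Delta_m(P)<\Delta, \tag{1}
$$

and ask how many observations are needed to have good power at and near the model. The answer is as follows.

| Model | Necessary | Sufficient |
|---|---|---|
| symmetry, homogeneity | $c\,m^{5/4}$ | $C\,m^{5/4}$ |
| independence | $c\,m^{3/2}$ | $C\,m^{3/2}\log m$ |

Thus $n$ observations can validate symmetry or homogeneity for studies of size of order $n^{4/5}$, and no larger. For independence the limit is $n^{2/3}$, up to a logarithmic factor.

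For comparison, the power of one given test can be estimated as soon as $n/m$ is large [9]. At the other extreme, the rank vector takes $2^m$ or $m!$ values, so a generic uniformity test applied to disjoint blocks needs exponentially many observations [11]. Rank patterns have been studied for fixed length [12], used for exact hypotheses on copulas [13], and counted in algorithmic checks of randomness [14]. We know of no earlier determination of the sample size for (1).

Section 2 introduces the population measures and a general test criterion. Section 3 specifies the tests and states the main results. Random vectors are treated in Section 4, and Section 5 concludes. The proofs are in the Appendix.

## 2. Population measures, interpretation and test criterion

### 2.1. Population measures

Let $P$ be the law of one observation $Z$. Until Section 4, $X$ and $Y$ are real variables with continuous distribution functions.

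For *symmetry* of $X$ about zero, put $Z=(\varepsilon,Y)=(\operatorname{sign}X,|X|)$. For *homogeneity*, put $Z=(\varepsilon,Y)$, where the fair sign $\varepsilon$ allocates a subject to one of two treatments and $Y$ is the response. In both cases the model says that $\varepsilon$ is a fair sign independent of $Y$. The rank vector $W=W(Z_1,\dots,Z_m)$ is the *word* in $\mathcal W_m=\{-1,1\}^m$ that lists the signs in increasing order of $Y$.

For *independence*, put $Z=(X,Y)$. Now $W$ lists the $Y$-ranks in increasing order of $X$, and $\mathcal W_m$ is the set of permutations of $[m]=\{1,\dots,m\}$.

A *rank test* is any possibly randomized test based on $W$. Under each model $W$ is uniform on $\mathcal W_m$. For functions on a finite set, densities, inner products and norms $\|\cdot\|_q$ refer to the uniform law. For random variables, $\|\cdot\|_q$ is the usual $L_q$ norm. Let $r_m$ be the density of $W$ under $P$, and define

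$$
\Delta_m(P)=\|r_m-1\|_2^2=\frac{|\mathcal W_m|}{(2\pi)^m}\int_{[-\pi,\pi]^m}|\varphi_m(t)-\varphi_m^0(t)|^2\,dt . \tag{2}
$$

Here $\varphi_m$ and $\varphi_m^0$ are the CFs of $W$ under $P$ and under the model, and the second equality is Parseval's identity. So (2) is a distance of the type used in [6], applied to the rank vector.

### 2.2. Interpretation of the threshold

By the Cauchy–Schwarz inequality, every rank test of size $a$ satisfies

$$
|\text{power at }P-a|\le\sqrt{a(1-a)\,\Delta_m(P)} . \tag{3}
$$

For example, $\Delta_m(P)<0.05$ implies that no 5% rank test on $m$ observations rejects with probability above 10%, even one designed with knowledge of $P$.

Since the $\chi^2$ divergence decreases under Markov kernels, $\Delta_m(P)$ is nondecreasing in $m$, and for every $P_0$ in the model

$$
1+\Delta_m(P)\le\{1+\chi^2(P\,\|\,P_0)\}^m . \tag{4}
$$

For the bivariate normal law with correlation $\varrho$ this gives $1+\Delta_m\le(1-\varrho^2)^{-m}$.

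### 2.3. A general test criterion

To test (1) we need an upper confidence bound that is valid at every law, including singular and rapidly oscillating ones. The following construction gives one without any variance estimate.

Let $T\ge0$ be a bounded Borel function of $N$ variables with values in Polish spaces. Let $Z_{k,l}$, $k\in[N]$, $l\in\{1,2\}$, be independent, with $Z_{k,1}$ and $Z_{k,2}$ identically distributed. For $\sigma\in\{1,2\}^N$ write $Z_\sigma=(Z_{k,\sigma_k})_{k\le N}$, and let $\theta=\mathbb E\,T(Z_\sigma)$. With $d_H$ the Hamming distance, define

$$
T^*(y)=\sup_z e^{-d_H(y,z)/(10s)}\,T(z),\qquad 
B=\Big\{2^{-N}\sum_\sigma T^*(Z_\sigma)^Q\Big\}^{1/Q}. \tag{5}
$$

Throughout, $s\ge1$ and $Q$ is an integer with $Q\ge8s$.

**Theorem 2.1.** *Whatever the laws of the variables, $\mathbb E\,B^{-s}\le\theta^{-s}$. In particular, if $\theta>0$, then $\mathbb P(B\le\alpha^{1/s}\theta)\le\alpha$.*

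The proof follows the tensorization scheme of reverse hypercontractivity [15], which was used in [16] to amplify small probabilities. The penalized supremum is familiar from concentration of measure [17] and from smooth sensitivity [18]. The feature needed here is that $B$ is computed from the data alone, without sampling from the unknown law.

## 3. Specification of the tests and their sample sizes

Suppose that $4n$ independent copies of $Z$ are available, with $n\ge2m\ge4$. We apply (5) with $N=2n$ and the two-sample $U$-statistic

$$
T(z)=\binom nm^{-2}\sum_{S,S'}|\mathcal W_m|\;\mathbf 1\{W(z_S)=W(z_{S'})\}. \tag{6}
$$

Here $S$ and $S'$ range over the $m$-subsets of the first and the second half of $[2n]$. The indicator is zero if $z_S$ or $z_{S'}$ contains a tie. This is a collision count as in [19], taken over all subsamples, and $\mathbb E\,T=\|r_m\|_2^2=1+\Delta_m(P)$.

We reject $\mathcal H_0$, and so declare equivalence, when

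$$
B\le\alpha^{1/s}(1+\Delta). \tag{7}
$$

By Theorem 2.1 this test has level $\alpha$ for all $m$ and $n$. It remains to study its power. Below, $C$ denotes absolute constants, which may change from line to line.

**Theorem 3.1 (symmetry and homogeneity).** *If $\delta=Qm^{5/4}/n\le1/C$, then for every $P$*

$$
\mathbb E\,B^Q\le e^{CQ\delta}\{1+\Delta_{3Qm}(P)\}.
$$

**Theorem 3.2 (independence).** *Put $q=3+3\log m$, and suppose that $P$ has a copula density $L$ whose $L_q$ norm on the unit square satisfies $\|L\|_q^m\le2$. If $Q\ge\log n$ and $\delta=Qm^{3/2}/n\le1/C$, then for every $t>1$*

$$
\mathbb P\big(B>t\{1+\Delta_m(P)+C\sqrt\delta\}\big)\le t^{-Q}+C/n .
$$

The next result applies to all procedures, whether or not they use ranks. Put $\nu=5/4$ for symmetry and homogeneity, and $\nu=3/2$ for independence.

**Theorem 3.3 (lower bound).** *For each $\eta\in(0,1/2)$ there is $c>0$ with the following property. For every $m\ge1/c$ and every $P_0$ in the model, there is a finite family of laws $P_\xi$ such that*

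*(a) each $P_\xi$ is distinguished from the model by a rank test on $m$ observations, with both error probabilities at most $\eta$;*

*(b) if $n\le cm^\nu$, every test $\phi$ based on $4n$ observations satisfies $\mathbb E_{P_0}\phi\le\max_\xi\mathbb E_{P_\xi}\phi+\eta$.*

Together these give the main result.

**Theorem 3.4.** *Fix $\Delta>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. There is an integer $K=K(\alpha,\beta,\Delta)$ such that, with $s$ and $Q$ chosen as in the Appendix, the following hold.*

*(i) For symmetry and homogeneity, if $n\ge Km^{5/4}$, the level-$\alpha$ test (7) has power at least $1-\beta$ at every $P$ with $\Delta_{Km}(P)\le\Delta$.*

*(ii) For independence, if $n\ge Km^{3/2}\log m$, the level-$\alpha$ test (7) has power at least $1-\beta$ at every $P$ with $\|L\|_q^m\le1+1/K$.*

*(iii) If $m\ge K$ and $n\le m^\nu/K$, no level-$\alpha$ test of (1) has power $1-\beta$ or more at any law in the model.*

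**Remark 1.** The exponents do not depend on how "appreciable power" is quantified. The test (7) certifies the strong property (3), while Theorem 3.3 shows that with fewer observations one cannot even exclude almost certain detection. Moreover, the test validates laws far outside the range where an exact test would accept. By (4), part (i) covers all laws within $\chi^2$ divergence $c/m$ of the model. Part (ii) covers bivariate normal laws with $\varrho^2\le c/(m\log m)$, since for them $\|L\|_q^{2q}=(1-\varrho^2)^{1-q}\{1-(q-1)^2\varrho^2\}^{-1}$. Both radii are much larger than $1/n$.

**Remark 2.** If "rank test" is replaced by "test", the problem has no solution. Take $a=1$ and let $J\to\infty$ in the proof of Theorem 3.3. Then (b) holds for any given $n$, while the statistic $\Lambda$ used there detects each $P_\xi$ with error probabilities $O(1/m)$.

**Remark 3.** For fixed $m$, the test is consistent against every alternative in (1) if $s\to\infty$ and $Q=o(n)$. Indeed $T$ has bounded differences of order $1/n$. Hence $T^*\le T+O(s/n)$ and $\|T-\mathbb ET\|_Q=O(\sqrt{Q/n})$, so that $\|B\|_Q\le1+\Delta_m(P)+o(1)$.

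## 4. Random vectors

For symmetry and homogeneity we may allow $Y\in\mathbb R^p$. In the case of central symmetry, write $X=\varepsilon Y$, where the first nonzero coordinate of $Y$ is positive.

Let a measurable rule order sets of $m$ points of $\mathbb R^p$ without using their signs. The rule may be undefined on ties, and we consider laws under which it is almost surely defined. Define $W$, $\Delta_m$ and the test (7) as before. Then (3) holds, and the level is again $\alpha$.

We say that the rule has *complexity* $v\ge1$ if the following holds for all $n\ge2m$, $i\le m$ and any $n$ points. The lists of $i$ further points fall into at most $n^{vi}$ classes, such that lists in one class give the same ordering, or none, when joined to any $(m-i)$-subset of the $n$ points.

Rules that only compare interpoint distances, such as traversals of a minimal spanning tree [20], have complexity at most $Cp$. This is because $M$ quadratic polynomials in $\ell$ variables have at most $(CM)^\ell$ sign vectors [21], and here $M\le(2n)^4$ and $\ell=pi$.

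**Theorem 4.1.** *There is $K=K(\alpha,\beta,\Delta)$ such that, for every rule of complexity $v$ and every $n\ge Kv\,m^{3/2}$, the test (7) with suitable $s$ and $Q$ has power at least $1-\beta$ whenever $\mathbb E[\{\mathbb E(\varepsilon\mid Y)\}^2]\le1/(Km)$.*

## 5. Conclusions

Symmetry, homogeneity and independence can be validated against all rank tests of a given size at once, with no weight function and with no smoothness assumption under the null hypothesis. For real variables, the cost relative to examining a single test is a factor $m^{1/4}$ for the first two models and about $m^{1/2}$ for the third.

These results concern sample size. The constants are large, and we do not have a polynomial-time algorithm for $B$, so no numerical study is offered. For independence we have not removed the logarithm, and the neighborhood in Theorem 3.4(ii) is more restrictive than the one in (i). No optimality is claimed in Theorem 4.1.

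## References

[1] Berkson J. Some difficulties of interpretation encountered in the application of the chi-square test. J Amer Statist Assoc. 1938;33:526–536.

[2] Hodges JL, Lehmann EL. Testing the approximate validity of statistical hypotheses. J Roy Statist Soc B. 1954;16:261–268.

[3] Wellek S. Testing statistical hypotheses of equivalence and noninferiority. 2nd ed. CRC Press; 2010.

[4] Dette H, Munk A. Validation of linear regression models. Ann Statist. 1998;26:778–800.

[5] Baringhaus L, Ebner B, Henze N. The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. Ann Inst Statist Math. 2017;69:969–995.

[6] Chen F, Meintanis SG, Zhu L. Testing semiparametric model–equivalence hypotheses based on the characteristic function. arXiv:2111.00280.

[7] Liu X, Gandy A. Kernel tests of equivalence. arXiv:2603.10886.

[8] Davies PL. Data features. Statist Neerlandica. 1995;49:185–245.

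[9] Lindsay B, Liu J. Model assessment tools for a model false world. Statist Sci. 2009;24:303–318.

[10] del Barrio E, Inouzhe H, Matrán C. On approximate validation of models: a Kolmogorov–Smirnov based approach. arXiv:1903.08687.

[11] Paninski L. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans Inform Theory. 2008;54:4750–4755.

[12] Even-Zohar C. Patterns in random permutations. arXiv:1811.07883.

[13] Baringhaus L, Grübel R. Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

[14] Marcussen C, Rubinfeld R, Sudan M. Quality control algorithms for pattern counting. arXiv:2608.03439.

[15] Borell C. Positivity improving operators and hypercontractivity. Math Z. 1982;180:225–234.

[16] Liu J, van Handel R, Verdú S. Second-order converses via reverse hypercontractivity. Math Stat Learn. 2019;2:103–163.

[17] Talagrand M. Concentration of measure and isoperimetric inequalities in product spaces. Publ Math IHÉS. 1995;81:73–205.

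[18] Nissim K, Raskhodnikova S, Smith A. Smooth sensitivity and sampling in private data analysis. In: Proc 39th STOC; 2007. p. 75–84.

[19] Goldreich O, Ron D. On testing expansion in bounded-degree graphs. ECCC TR00-020; 2000.

[20] Friedman JH, Rafsky LC. Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. Ann Statist. 1979;7:697–717.

[21] Pollack R, Roy MF. On the number of cells defined by a set of polynomials. C R Acad Sci Paris. 1993;316:573–577.

[22] O'Donnell R. Analysis of Boolean functions. Cambridge University Press; 2014.

[23] Giné E, Latała R, Zinn J. Exponential and moment inequalities for $U$-statistics. arXiv:math/0003228.

[24] Keller N, Lifshitz N, Marcus O. Sharp hypercontractivity for global functions. arXiv:2307.01356.

[25] Ingster YI, Suslina IA. Nonparametric goodness-of-fit testing under Gaussian models. Springer; 2003.

[26] Hájek J, Šidák Z, Sen PK. Theory of rank tests. 2nd ed. Academic Press; 1999.

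## Appendix

We write $\mathbb E_0$ for expectation under the model. We use Bonami's inequality [22, Ch. 9]: a function $f$ on $\{-1,1\}^N$ with Walsh coefficients $\hat f(A)$ satisfies

$$
\|f\|_q^2\le\sum_A(q-1)^{|A|}\hat f(A)^2,\qquad q\ge2. \tag{8}
$$

### Proof of Theorem 2.1

We may assume $s=1$ and $Q=8$. For the general case, apply this one to $T^s$, and use the monotonicity of power means and $\mathbb ET^s\ge\theta^s$. We may also assume $\inf T>0$, by adding a constant to $T$ and letting it decrease to zero.

*One variable.* Here $T^*=\max(T,\lambda^{-1}\sup T)$ with $\lambda=e^{0.1}$. Normalize so that $\mathbb ET^*=1$. Then $\theta\le1$ and $\lambda^{-1}\le T^*\le\lambda$.

Write the two observed values of $T^*$ as $u\pm w$. We have $|w|/u\le\tanh(0.05)$, so $x=28w^2/u^2\le0.07$. Now $B^8\ge u^8(1+x)$, and $(1+x)^{-1/8}\le1-x/9$ in this range. Hence

$$
\frac1B\le\frac1u-\frac{3w^2}{u^3}\le2-u+\lambda(u-1)^2-3\lambda^{-3}w^2 .
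$$

Since $\mathbb Eu=1$, $\mathbb E(u-1)^2=\mathbb Ew^2$ and $\lambda^4<3$, we get $\mathbb EB^{-1}\le1\le\theta^{-1}$.

*Several variables.* Define three operators on positive functions.

- $\mathsf S_k$ applies the map $T\mapsto T^*$ in variable $k$ only.
- $\mathsf P_k$ takes the power mean of order 8 of the values at $Z_{k,1}$ and $Z_{k,2}$.
- $\mathsf H_kF=(\mathbb E_kF^{-1})^{-1}$, where $\mathbb E_k$ integrates over this pair.

Then

$$
(\mathbb EB^{-1})^{-1}=\mathsf H_1\cdots\mathsf H_N\,\mathsf P_1\cdots\mathsf P_N\,\mathsf S_1\cdots\mathsf S_N\,T .
$$

All functions that arise are upper semianalytic, hence universally measurable.

The operators are monotone and positively homogeneous. Therefore $\mathsf P_N\mathsf S_k\ge\mathsf S_k\mathsf P_N$ and $\mathsf H_N\mathsf S_k\ge\mathsf S_k\mathsf H_N$ for $k<N$. The reverse Minkowski inequality with exponent $-1/8$ gives $\mathsf H_N\mathsf P_k\ge\mathsf P_k\mathsf H_N$.

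Moving $\mathsf P_N$ and then $\mathsf H_N$ to the right can thus only decrease the expression. By the one-variable case, $\mathsf H_N\mathsf P_N\mathsf S_NT$ is at least the mean of $T$ over its last variable. Induction on $N$ completes the proof of the first claim. The second follows from Markov's inequality. ∎

### Three lemmas

Let $x$ and $x'$ be lists of $i$ and $i'$ points of the sample space, $0\le i,i'\le m$. We call these points *pins*. Let $T_{x,x'}(y)$ be the average of

$$
|\mathcal W_m|\,\mathbf 1\{W(x,y_S)=W(x',y_{S'})\}
$$

over the $(m-i)$-subsets $S$ of the first half and the $(m-i')$-subsets $S'$ of the second. Put $T_{i,i'}=\sup_{x,x'}T_{x,x'}$, so that $T_{0,0}=T$. For real variables we may assume that pins are involved in no ties, since a small perturbation does not decrease $T_{x,x'}$.

**Lemma A.1.** *With $\tau=20sm/n$, we have $T^*\le\sum_{i,i'}\tau^{i+i'}T_{i,i'}$.*

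*Proof.* Let $z$ differ from $y$ in $j$ places of the first half and $j'$ places of the second. Classify the subsets in (6) by the altered points they contain. Since $\binom n{m-i}/\binom nm\le(2m/n)^i$,

$$
T(z)\le\sum_{i,i'}\binom ji\binom{j'}{i'}(2m/n)^{i+i'}T_{i,i'}(y).
$$

Now use $\binom ji e^{-j/(10s)}\le(10s)^i$. ∎

**Lemma A.2.** *Let $k\ge1$ independent uniform points cut $[0,1]$ into gaps of lengths $p_0,\dots,p_k$. Let $\mu_N$ be the largest point probability of the multinomial law with parameters $N\ge0$ and $(p_l)$. Then $\mathbb E\mu_N\le\{Ck/(N+k)\}^{k/2}$.*

*Proof.* The claim is trivial for $N\le k$. Otherwise, view the multinomial vector as independent Poisson variables conditioned on their sum. A Poisson law of mean $\lambda$ has point probabilities at most $\lambda^{-1/2}$, and the one of mean $N$ gives mass at least $1/(e\sqrt N)$ to $N$. Hence $\mu_N\le eN^{-k/2}\prod_lp_l^{-1/2}$. The Dirichlet integral gives $\mathbb E\prod_lp_l^{-1/2}=(4\pi)^{k/2}\Gamma(1+k/2)\le(4\pi k)^{k/2}$. ∎

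The third lemma is a tensorized Rosenthal inequality of the kind found in [23, 24].

**Lemma A.3.** *Let $F$ be a bounded function of independent variables $Z_1,\dots,Z_N$, with values in a Hilbert space $H$ with norm $|\cdot|$, and with Hoeffding components $F_A$. Then*

$$
\mathbb E|F|^Q\le\sum_{I\subset[N]}(2Q)^{Q|I|}\,\mathbb E\Big\{\sum_{A\supset I}(3Q)^{|A\setminus I|}\,\mathbb E\big(|F_A|^2\mid Z_I\big)\Big\}^{Q/2}.
$$

*Proof.* By Taylor's formula,

$$
|a+x|^Q\le|a|^Q+Q|a|^{Q-2}\langle a,x\rangle+\tfrac12Q^2(|a|+|x|)^{Q-2}|x|^2 .
$$

Distinguishing whether $|x|\le|a|/Q$, the last term is at most $\frac32Q^2|a|^{Q-2}|x|^2+(2Q|x|)^Q$. For a centered random vector $X$ it follows that

$$
\mathbb E|a+X|^Q\le(|a|^2+3Q\,\mathbb E|X|^2)^{Q/2}+(2Q)^Q\,\mathbb E|X|^Q .
$$

Apply this in the last variable, with $a=\mathbb E_NF$ and $X=F-\mathbb E_NF$, and use induction on $N$. The first term is the $Q$-th power of the norm of $(a,\sqrt{3Q}\,X)\in H\oplus L_2(H)$, a function of the other variables. It yields the sets $I$ with $N\notin I$. The second term, for fixed $Z_N$, yields the sets with $N\in I$. ∎

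### Proof of Theorem 3.1

*Step 1: subsampling matrices.* Fix the positions, that is the $Y$-values, of $n$ sample points and $i$ pins. Let $S$ be a uniform $(m-i)$-subset of $[n]$. For $k$-subsets $A\subset[m]$ and $D\subset[n]$, let $M_k(A,D)$ be the probability that $D\subset S$ and that $D$ occupies the places $A$ when $S$ and the pins are ordered together.

The row sums of $M_k$ are at most 1, and its column sums are at most $(m/n)^k$. By Schur's test,

$$
\|M_k\|_{\rm op}^2\le(m/n)^k. \tag{9}
$$

We claim that its Hilbert–Schmidt norm satisfies

$$
\|M_k\|_{\rm HS}^2\le(Cm^{3/2}/n)^k. \tag{10}
$$

The left side is the sum over $D$ of the probability that $D$ lies in two independent copies $S,\tilde S$ and has the same places in both. Pins shift the places equally in both copies. So it suffices to treat $i=0$, with $m-i$ in the role of $m$. The sum then does not depend on the positions, and we may take them independent and uniform.

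Condition on $S,\tilde S\supset D$, and let $|S\cap\tilde S|=k+\ell$. The places agree only if $S\setminus\tilde S$ and $\tilde S\setminus S$ have the same counts in the gaps formed by $D$. By Lemma A.2 this has probability at most $\{Ck/(m-\ell)\}^{k/2}$.

Given $D\subset S\cap\tilde S$, the event $\ell>m/2$ has probability at most

$$
2^m(m/n)^{m/2}\le e^{-m/2}\le(k/m)^{k/2},
$$

because $n\ge4em$. The sum is therefore at most $\binom nk(m/n)^{2k}(Ck/m)^{k/2}$, which proves (10).

*Step 2: overlapping words under the model.* Give the sample points independent fair signs. Draw independent copies $S_1,\dots,S_Q$ of $S$, and form the $Q$ corresponding words, giving the pins fresh fair signs in each word. Let $\gamma$ be the joint density of these words on $\{-1,1\}^{mQ}$.

Its Walsh coefficient at $(A_1,\dots,A_Q)$ is $\mathbb E\prod_a\psi(A_a)$, where

$$
\psi(A)=\sum_DM_{|A|}(A,D)\prod_{l\in D}\varepsilon_l .
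$$

Let $\psi'$ be defined from an independent copy of the signs, and put $\Gamma_k=\sum_{|A|=k}\psi(A)\psi'(A)$. By (8),

$$
\|\gamma\|_3^2\le\mathbb E\Big(\sum_k2^k\Gamma_k\Big)^Q .
$$

Here $\Gamma_0=1$, and $\Gamma_k$ has degree $2k$ in the signs. By (9) and (10),

$$
\|\Gamma_k\|_2=\|M_k^\top M_k\|_{\rm HS}\le\|M_k\|_{\rm op}\|M_k\|_{\rm HS}\le(Cm^{5/4}/n)^k .
$$

A second use of (8) gives $\|\Gamma_k\|_Q\le(C\delta)^k$. Consequently

$$
\|\gamma\|_3^2\le e^{CQ\delta}. \tag{11}
$$

By convexity, (11) also holds for mixtures of such densities over the positions.

*Step 3: an arbitrary law.* Put $N=Qm\le n$. Enlarge $\bigcup_aS_a$ at random to a set $V\subset[n]$ of size $N$. By exchangeability, the word $W(Z_V)$ has density $r_N$ and is independent of the places that $S_1,\dots,S_Q$ occupy in it.

Interleave $i$ pins with this word uniformly at random, and form the $Q$ words with fresh pin signs as before. This defines a Markov kernel that does not depend on $P$. Let $\gamma_i^P$ be the density of its output, and let $\gamma_i$ be that density under the model. Taking all $n+i$ positions independent and uniform in Step 2 shows that $\gamma_i$ satisfies (11).

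The quantity $T_{x,x'}^Q$ is $2^{mQ}$ times the probability, over the subsets, that the $Q$ words from the first half coincide with those from the second. Move the supremum over $x,x'$ inside this average. For given $V$, the list $x$ matters only through its signs and through one of $\binom{N+i}i\le(N+1)^i$ interleavings. The random mechanism above reproduces any such choice in all $Q$ words with probability at least $\{2^Q(N+1)\}^{-i}$. Hence

$$
\mathbb E\,T_{i,i'}^Q\le\{2^Q(N+1)\}^{i+i'}\langle\gamma_i^P,\gamma_{i'}^P\rangle . \tag{12}
$$

We have $\gamma_i^P=\gamma_i\bar r$, where $\bar r$ is the conditional expectation of $r_N$ given the output, under the model. By the Cauchy–Schwarz and Jensen inequalities,

$$
\|\gamma_i^P\|_2^2=\langle\gamma_i^{3/2},\gamma_i^{1/2}\bar r^2\rangle\le\|\gamma_i\|_3^{3/2}\,\|r_N\|_4^2 . \tag{13}
$$

The Walsh coefficients of $r_N$ of order $k$ are obtained from those of $r_{3N}$ by the matrix $M_k$ with $(m,n,i)=(N,3N,0)$. Thus (8) and (9) give

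$$
\|r_N\|_4^2\le\sum_A3^{|A|}\hat r_N(A)^2\le\|r_{3N}\|_2^2=1+\Delta_{3N}(P).
$$

Combining this with (11)–(13) and Lemma A.1,

$$
\|B\|_Q=\|T^*\|_Q\le e^{C\delta}\{1+\Delta_{3N}(P)\}^{1/Q}\sum_{i,i'}\{2\tau(N+1)^{1/Q}\}^{i+i'}.
$$

Since $Q\ge8s\ge8$, we have $2\tau(N+1)^{1/Q}\le10Qm^{9/8}/n\le10\delta$. The last sum is therefore at most $e^{C\delta}$. ∎

### Proof of Theorem 3.2

We may take the marginals to be uniform on $(0,1)$. Let $h(z_1,\dots,z_m)$ be the function $m!\,\mathbf 1\{W(z)=\cdot\,\}$ on $\mathcal W_m$. For a list $x$ of $i$ pins put

$$
g_x=\mathbb E\,h(x,Z_{i+1},\dots,Z_m),
$$

and let $g_x^0$ be the same expectation under independence. If $x$ has ties these functions vanish. Otherwise they are probability densities.

*Step 1: pinned densities under independence.* Call the pair of ranks of a point its *cell*. Given the cells of the pins, $W$ is uniform on $(m-i)!$ permutations, so

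$$
g_x^0\le m^i. \tag{14}
$$

Let $z$ be a list of $j$ further points, with $k=i+j\le m$. We claim that

$$
\int\|g^0_{x,z}\|_2^2\,dz\le C^km^i\,j! . \tag{15}
$$

For $k>m/4$ this follows from (14), since $m^j\le e^mj!\le e^{4k}j!$.

For $k\le m/4$, complete $(x,z)$ twice, independently, by $m-k$ uniform points. Then $\|g^0_{x,z}\|_2^2$ is $m!$ times the probability that the two permutations coincide. Let $\ell$ be the number of cells occupied by points of $(x,z)$ in both completions. Given the cells of $(x,z)$ in each completion, $m!$ times the probability of coincidence is at most

$$
\frac{m!\,(m-2k+\ell)!}{(m-k)!^2}\le2^km^\ell .
$$

Let $D$ be the set of points of $z$ whose cell in the first completion is occupied by a point of $(x,z)$ in the second. Then $\ell\le i+|D|$. There are at most $4^k$ choices for $D$ and the set of its partners.

Fix such a choice and the second completion. The ranks of the points of $D$ in the first completion are then prescribed in each coordinate. So are the counts of the $m-k$ new points in the gaps formed by $D$. The two coordinates are independent, so by Lemma A.2 the probability of this event, integrated over $z$, is at most $(C|D|/m)^{|D|}$. Since $|D|^{|D|}\le e^jj!$, this proves (15).

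*Step 2: a Schatten norm bound under $P$.* For a random element $G$ of $L_2(\mathcal W_m)$ put $\|G\|_*^2=\|\mathbb E\,G\otimes G\|_{\rm HS}$. Then $\|G\|_*$ is the Schatten 4-norm of the operator $\zeta\mapsto\mathbb E\,\zeta G$, so $\|\cdot\|_*$ is a norm. For independent $G$ and $G'$,

$$
\mathbb E\langle G,G'\rangle^2\le\|G\|_*^2\,\|G'\|_*^2, \tag{16}
$$

with equality if they have the same law.

Let $\mathbf Z$ consist of $j$ independent observations from $P$. Let $\bar g_{x,\mathbf Z}$ be $g_{x,\mathbf Z}$ centered in each of these $j$ variables. For any function $\psi$ on $\mathcal W_m$, the quantity $\langle\psi,\bar g_{x,\mathbf Z}\rangle$ is the Hoeffding kernel of order $j$ of $\psi(W(x,Z_{i+1},\dots,Z_m))$. By orthogonality,

$$
\binom{m-i}j\,\mathbb E\langle\psi,\bar g_{x,\mathbf Z}\rangle^2\le\langle\psi^2,g_x\rangle .
$$

Centering is an orthogonal projection. So, with $\mathbf Z'$ an independent copy of $\mathbf Z$,

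$$
\|\bar g_{x,\mathbf Z}\|_*^4\le\mathbb E\langle g_{x,\mathbf Z'},\bar g_{x,\mathbf Z}\rangle^2\le\binom{m-i}j^{-1}\mathbb E\big[g_{x,\mathbf Z}(W)\,g_x(W)\big].
$$

In the last expectation, $W$ is formed from $x$, $\mathbf Z$ and $m-k$ further observations.

Let $L_1$ and $L_2$ be the products of $L$ over $\mathbf Z$ and over the further observations. That expectation equals $\mathbb E_0[g^0_{x,\mathbf Z}(W)\,g_x^0(W)\,\Theta]$, where

$$
\Theta=L_1L_2\;\mathbb E_0(L_2\mid\mathbf Z,W)\;\mathbb E_0(L_1L_2\mid W).
$$

Under independence, Hölder's inequality gives $\|\Theta\|_{q/3}\le\|L\|_q^{3m}\le8$. The exponent conjugate to $q/3$ is $1+1/\log m$. Since $g^0_{x,\mathbf Z}\le m^k$ and $\mathbb E_0g^0_{x,\mathbf Z}(W)\ge1$,

$$
\|g^0_{x,\mathbf Z}(W)\|_{1+1/\log m}\le e^k\,\mathbb E_0\,g^0_{x,\mathbf Z}(W)=e^k\int\|g^0_{x,z}\|_2^2\,dz .
$$

Using (14), (15) and $\binom{m-i}j\ge e^{-k}m^j/j!$, we conclude that

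$$
\|\bar g_{x,\mathbf Z}\|_*^2\le C^{k+1}\,j!\;m^{i-j/2}. \tag{17}
$$

*Step 3: moments for fixed pins.* We have $T_{x,x'}=\langle F,F'\rangle$, where $F$ is the average of $h(x,Z_S)$ over subsets of the first half, and $F'$ is its analogue for the second. The Hoeffding components of $T_{x,x'}$ are $\langle F_A,F'_{A'}\rangle$, with $F_A=\mathbb P(A\subset S)\,\bar g_{x,Z_A}$.

Fix the variables in a set $I\subset A$, with $|I|=\ell$ and $|A\setminus I|=j$. Then $\bar g_{x,Z_A}$ is a signed sum of $2^\ell$ averages of kernels with $i+\ell$ pins and $j$ centered variables. By (17), uniformly in the fixed values,

$$
\|F_A\|_*^2\le(m/n)^{2(\ell+j)}\,C^{i+\ell+j+1}\,j!\;m^{i+\ell-j/2}.
$$

There are at most $n^j/j!$ such sets $A$. Hence

$$
\sum_{A\supset I}(3Q)^{|A\setminus I|}\|F_A\|_*^2\le C(Cm)^i\,(Cm^3/n^2)^\ell\sum_{j\ge0}(C\delta)^j .
$$

Insert this and (16) into Lemma A.3, and take $Q$-th roots separately for each pair of sizes $(\ell,\ell')$ in the two halves. The number of pairs of sets contributes $n^{(\ell+\ell')/Q}\le e^{\ell+\ell'}$. We obtain

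$$
\|T_{x,x'}\|_Q\le C(C\sqrt m)^{i+i'}\sum_{\ell,\ell'\ge0}(C\delta)^{\ell+\ell'}\le C(C\sqrt m)^{i+i'}. \tag{18}
$$

For $T-\mathbb ET$ the same calculation applies with $i=i'=0$, and the term $\ell=\ell'=j=j'=0$ is absent. This gives

$$
\|T-\mathbb ET\|_Q\le C\sqrt\delta . \tag{19}
$$

*Step 4: the supremum over pins.* Let $\mathcal E$ be the event that, in each coordinate, the $4n$ observations and the points 0 and 1 are at least $n^{-3}$ apart. Then $\mathbb P(\mathcal E^c)\le C/n$.

On $\mathcal E$, every gap contains $m$ points of the grid $n^{-5}\mathbb Z$. So $T_{i,i'}$ is a maximum over at most $n^{10(i+i')}$ fixed choices of $(x,x')$. As $Q\ge\log n$, (18) gives $\|T_{i,i'}\mathbf 1_{\mathcal E}\|_Q\le C(C\sqrt m)^{i+i'}$ for each selection $Z_\sigma$.

Since $\tau\sqrt m\le3\delta$, Lemma A.1 and (19) yield

$$
\|B\,\mathbf 1_{\mathcal E}\|_Q\le1+\Delta_m(P)+C\sqrt\delta .
$$

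Markov's inequality completes the proof. ∎

### Proof of Theorem 3.3

We combine Ingster's mixture method [25] with Hájek's projection onto the ranks [26]. Let $d=1$ for symmetry and homogeneity and $d=2$ for independence, so that $\nu=1+d/4$. After the probability integral transform, the continuous part $U$ of $Z$ is uniform on $[0,1]^d$ under $P_0$.

Divide $[0,1]^d$ into $J^d$ equal cubes, and attach a sign $\xi_\iota$ to each cube $\iota$. On that cube put

$$
f(u)=\xi_\iota\prod_{l\le d}\sin(2\pi Ju_l).
$$

In each coordinate, $f$ has integral zero and Lipschitz constant $2\pi J$. Let $G(Z)=\varepsilon f(U)$ if $d=1$, and $G(Z)=f(U)$ if $d=2$. Define

$$
\frac{dP_\xi}{dP_0}=1+aG,\qquad a=\frac{16t}{\sqrt m},\qquad t=\eta^{-1/2},\qquad J=\lfloor c_1\sqrt m\rfloor,
$$

with $c_1=c_1(\eta)$ chosen below. For large $m$ we have $a\le1$ and $J\ge1$, and $P_\xi$ is a law with the same marginals as $P_0$.

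(a) Let $\Lambda=\sum_{l\le m}G(Z_l)$ and $\bar\Lambda=\mathbb E_0(\Lambda\mid W)$. Let $R_l$ be the rank, or pair of ranks, of $U_l$, and put $\bar f(R_l)=\mathbb E_0\{f(U_l)\mid R_l\}$. Uniform order statistics have variance at most $1/m$, so $\mathbb E_0(f-\bar f)^2\le CJ^2/m$.

If $d=1$, then $\bar\Lambda=\sum_l\varepsilon_l\bar f(R_l)$ and $\mathbb E_0\bar\Lambda^2=m\,\mathbb E_0\bar f^2$. If $d=2$, then $\bar\Lambda=\sum_l\bar f(R_l)$, and the array $\bar f$ has zero row and column sums, so $\mathbb E_0\bar\Lambda^2=m^2(m-1)^{-1}\mathbb E_0\bar f^2$. In both cases

$$
\mathbb E_0(\Lambda-\bar\Lambda)^2=\mathbb E_0\Lambda^2-\mathbb E_0\bar\Lambda^2\le m\,\mathbb E_0(f-\bar f)^2\le CJ^2 .
$$

The rank test that rejects when $\bar\Lambda>t\sqrt m$ has size at most $t^{-2}=\eta$. Under $P_\xi$, the statistic $\Lambda$ has mean $ma2^{-d}\ge4t\sqrt m$ and variance at most $m$. Hence $P_\xi(\Lambda\le2t\sqrt m)\le\eta/4$.

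The likelihood ratio of $m$ observations has second moment at most $e^{256t^2}$. By the Cauchy–Schwarz inequality,

$$
P_\xi(|\Lambda-\bar\Lambda|>t\sqrt m)\le Ce^{128t^2}J/\sqrt m\le\eta/2
$$

if $c_1$ is small enough. This proves (a).

(b) Let $\bar P$ be the uniform mixture of the laws $P_\xi^{\otimes4n}$. With $\xi,\xi'$ independent uniform sign vectors,

$$
1+\chi^2(\bar P\,\|\,P_0^{\otimes4n})=\mathbb E\Big(1+\frac{a^2\,\xi^\top\xi'}{(2J)^d}\Big)^{4n}\le\exp\Big(\frac{2n^2a^4}{J^d}\Big).
$$

The right side is at most $1+\eta^2$ when $n\le cm^{1+d/4}$ and $c$ is small. The total variation distance is then at most $\eta$, which proves (b). ∎

### Proof of Theorem 3.4

Take $s=\max\{1,\,2\log(1/\alpha)/\log(1+\Delta)\}$. Then (7) holds whenever $B\le(1+\Delta)^{1/2}$. Let $Q_0\ge8s$ be an integer with $(1+\Delta)^{1-Q_0/4}\le\beta/2$.

(i) Take $Q=Q_0$. Choose $K\ge3Q_0$ so large that Theorem 3.1 applies with $e^{C\delta}\le(1+\Delta)^{1/4}$. Then $\mathbb EB^Q\le(1+\Delta)^{1+Q/4}$, and Markov's inequality gives $\mathbb P\{B>(1+\Delta)^{1/2}\}\le\beta$.

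(ii) Take $Q=\max(Q_0,\lceil\log n\rceil)$. Then $\delta\to0$ as $K\to\infty$, uniformly over $m\ge2$ and $n\ge Km^{3/2}\log m$. By (4), $\Delta_m(P)\le3/K$. For large $K$ we therefore have $1+\Delta_m(P)+C\sqrt\delta\le(1+\Delta)^{1/4}$ and $C/n\le\beta/2$. Apply Theorem 3.2 with $t=(1+\Delta)^{1/4}$.

(iii) Choose $\eta<\min(1/2,\,1-\alpha-\beta)$ with $(1-2\eta)^2/\eta\ge\Delta$. By (3) and Theorem 3.3(a), every $P_\xi$ satisfies $\mathcal H_0$. By Theorem 3.3(b), the power at $P_0$ of a level-$\alpha$ test is at most $\alpha+\eta<1-\beta$. ∎

### Proof of Theorem 4.1

Take $s$ and $Q_0$ as above, and put $Q=\max(Q_0,\lceil8v\rceil)$ and $\delta=Qm^{3/2}/n$. Let $f(y)=\mathbb E(\varepsilon\mid Y=y)$ and $\rho^2=\mathbb Ef(Y)^2$.

Condition on the positions of the observations, and choose one list of pin positions from each class. Where the rule is undefined, assign an arbitrary ordering, which can only increase $T_{x,x'}$.

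The bound (9) holds for any orderings. Since $M_k$ has at most $m^k$ rows, it implies $\|M_k\|_{\rm HS}^2\le(m^2/n)^k$. Step 2 of the proof of Theorem 3.1 therefore gives (11) with the present $\delta$.

Let $\gamma_x^P$ be the conditional density of the $Q$ words under $P$, with fresh fair signs on the pins. Summing over the classes, the conditional expectation of $T_{i,i'}^Q$ is at most

$$
(2^Qn^v)^{i+i'}\max_{x,x'}\|\gamma_x^P\|_2\,\|\gamma_{x'}^P\|_2 .
$$

Inequality (13) holds with $r_N$ replaced by the likelihood ratio $\prod_{l\in V}\{1+\varepsilon_lf(Y_l)\}$. Its fourth moment under fair signs is at most the average over $V$ of $\prod_{l\in V}\{1+7f(Y_l)^2\}$. This bound does not depend on the pins, and its mean is $(1+7\rho^2)^{Qm}$. By Jensen's inequality,

$$
\mathbb E\,T_{i,i'}^Q\le(2^Qn^v)^{i+i'}e^{CQ\delta}(1+7\rho^2)^{Qm/2}.
$$

Lemma A.1 now gives

$$
\|B\|_Q\le e^{C\delta+4m\rho^2}\sum_{i,i'}(2\tau n^{1/8})^{i+i'}.
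$$

We have $\delta\le(Q_0+9)/K$, $m\rho^2\le1/K$ and $\tau n^{1/8}\le20sK^{-7/8}$. For large $K$ the right side is thus at most $(1+\Delta)^{1/4}$, and Markov's inequality gives $\mathbb P\{B>(1+\Delta)^{1/2}\}\le\beta$. ∎
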